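\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\subjclass[2020]{60K35, 60G70, 60J60, 91A22}
\keywords{Garbage disposal game; winner and loser effects; rank-based diffusion; Bethe ansatz; Gumbel law; Brown--Resnick system}
\title[Hierarchy formation and garbage condensation]{Time Scales of Hierarchy Formation and Garbage Condensation on Large Complete Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the time scales of the stochastic garbage disposal game on the complete graph with $n$ agents, when all payoffs start at zero, the parameters are fixed, and $n\to\infty$. The time $T_n$ after which the payoff ranking never changes satisfies
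\[
\Pp\bigl(T_n\le n(\log n-\tfrac32\log\log n+\theta)\bigr)\longrightarrow\exp\Bigl(-\frac{81}{64\sqrt\pi}\,e^{-\theta}\Bigr),
\]
whatever the payoff increment and the selection strength. The last place in the ranking is settled at a time of order $n$, with a limit law whose tail we compute. Under partial disposal, garbage condenses much earlier. At time $s\log n$ the ordered loads converge to a random mass partition, whose largest share tends to zero as $s\to0$ and to one as $s\to\infty$. The results on the ranking rest on a coupling of all $n$ ordered payoffs with a rank-based diffusion, and on asymptotics for its small gaps that are uniform in $n$.
\end{abstract}

\maketitle

\section{Introduction}

When each victory makes the next one more likely, a population of identical individuals can sort itself into a hierarchy. This explanation of dominance orders goes back to Landau \cite{landau}. It has been developed through kinetic equations \cite{jager}, through the model of Bonabeau, Theraulaz and Deneubourg \cite{bonabeau}, and through studies of small groups \cite{kura}. A basic quantitative question is how many contests a large population needs before its ranking is final. A mean-field equation cannot answer it, because the answer is decided by the slowest pair of neighbors in the ranking.

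Li \cite{li} coupled such a competition to the transfer of an unwanted resource. In this garbage disposal game, contests are decided by the Fermi rule, and the winner passes a fraction $\alpha$ of its garbage to the loser. Li gives lower bounds on the growth of payoff dispersion and studies garbage concentration for two agents and for $\alpha=1$. The problems left open there include concentration for $\alpha<1$, its rate on complete graphs, and limit distributions for the payoffs. A related model of group competition is shown to stabilize in \cite{li2}, where the time needed is again left open. We study the game of \cite{li} on the complete graph, with equal initial payoffs and fixed parameters, as the number $n$ of agents grows.

Our first objective is the time at which the hierarchy freezes. It is $n(\log n-\frac32\log\log n)$ up to Gumbel fluctuations of order $n$, and we find the limit law exactly. Thus about $\frac12n^3\log n$ contests are needed. No parameter of the game appears in the limit, so a stronger winner effect does not speed up the process, even at the order of the fluctuations. The identity of the last-placed agent, who ends up with the garbage, is settled at a time of order $n$.

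Our second objective is the time at which garbage concentrates. For $\alpha=1$, any two holders merge their loads at rate one. Their number therefore follows Kingman's coalescent \cite{kingman} and reaches one in mean time less than $2$. For every fixed $\alpha<1$ we find that the transition takes place on the scale $\log n$ instead. On this scale the lowest agents overtake one another at the same rate as garbage flows between them. We identify the limit of the loads throughout this window.

The analysis passes through Brownian particles whose drift is linear in their rank; see \cite{pal} for rank-based diffusions in general. The closest earlier work concerns this diffusion. Le Doussal \cite{ledoussal} related it to the Bose gas of Lieb and Liniger \cite{lieb}. Flack, Le Doussal, Majumdar and Schehr \cite{flack} derived its density by the Bethe ansatz, analyzed it at large times for fixed $n$, and identified the scale on which crossings become rare. The two-particle decay $\tau^{-3/2}e^{-\tau}$, and the rational product behind our constant, both appear in their formulas. We need joint asymptotics of rare events that are uniform in $n$, as well as a diffusion approximation of the game in growing dimension. Gumbel limits for last passage times of independent diffusions are derived in \cite{comtet}. The particle system in our garbage limit is that of Brown and Resnick \cite{brown}.

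In the setting just described, the contributions are the following.
\begin{itemize}
\item We find the exact limit law of the time at which the ranking freezes.
\item We prove a limit law for the time at which the last place is settled, and we compute its tail.
\item We locate and describe the condensation of garbage for every $\alpha\in(0,1)$.
\item We couple all ordered payoffs with a rank-based diffusion up to time $n\log^2n$.
\end{itemize}

Section~2 describes the game and two limiting systems. Section~3 states the results, Section~4 proves them, and Section~5 discusses what remains open.

\section{Model}

Each agent $i\in[n]=\{1,\dots,n\}$ has a payoff $P_i(t)$ and a garbage load $x_i(t)\ge0$. Every pair of agents plays contests at the times of an independent rate-one Poisson process. Agent $i$ beats agent $j$ with probability
\[
\frac1{1+\exp\{-\beta(P_i-P_j)\}}.
\]
The winner gains payoff $a$, the loser loses payoff $a$, and a fraction $\alpha$ of the winner's garbage moves to the loser. Paths are right-continuous. Throughout, $a>0$, $\beta>0$ and $\alpha\in(0,1]$ do not depend on $n$, and
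\[
P_1(0)=\dots=P_n(0)=0.
\]
The initial loads are arbitrary, with total $M>0$.

Write $P_{(1)}\le\dots\le P_{(n)}$ for the ordered payoffs. With $\inf\emptyset=\infty$, define
\begin{align*}
T_n&=\inf\{t:\text{the payoffs are distinct and in the same order at all times}\ge t\},\\
D_n&=\inf\{t:\text{one fixed agent has the strictly lowest payoff at all times}\ge t\}.
\end{align*}
Let $\mathcal S$ be the space of nonincreasing nonnegative sequences with sum one, with the norm $\|\cdot\|_1$. Let $\mathbf x_n(t)\in\mathcal S$ list the shares $x_i(t)/M$ in decreasing order, followed by zeros.

\subsection*{The ranked diffusion}
Put $v_k=2k-n-1$, and let $B$ be a standard Brownian motion in the hyperplane of $\R^n$ on which the coordinates sum to zero. The ranked diffusion is the solution $y_1\le\dots\le y_n$ of
\begin{equation}\label{eq:rbm}
y(\tau)=v\tau+B(\tau)+\sum_{k=1}^{n-1}L_k(\tau)(e_{k+1}-e_k).
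\end{equation}
Here $L_k$ is continuous and nondecreasing, starts at zero, and increases only when the gap $z_k=y_{k+1}-y_k$ vanishes. This reflection problem has a unique solution for every continuous driving path and every ordered starting point \cite{tanaka}.

\subsection*{The Brown--Resnick garbage system}
Fix $s>0$. Particles start from a Poisson process on $\R$ with intensity $s^{-1/2}e^{q/\sqrt s}\,dq$ and follow independent standard Brownian motions. Each pair has an independent rate-one Poisson clock. A grain of garbage starts on the lowest particle. When the clock between its carrier and a lower particle rings, the grain moves to that particle with probability $\alpha$. We check in Section~\ref{sec:garbage} that it makes finitely many moves in finite time. The load of a particle is the conditional probability that it carries the grain, given all paths and clocks. Let $\Xi^K_{s,\alpha}\in\mathcal S$ be the ordered loads at time $K$.

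\section{Main Results}

All four theorems hold under the assumptions of Section~2. The first two concern the ranking.

\begin{theorem}[Freezing time of the hierarchy]\label{thm:freeze}
For every $\theta\in\R$,
\[
\lim_{n\to\infty}\Pp\Bigl(\frac{T_n}{n}\le\log n-\frac32\log\log n+\theta\Bigr)=\exp\Bigl(-\frac{81}{64\sqrt\pi}\,e^{-\theta}\Bigr).
\]
\end{theorem}

\begin{theorem}[Settling of the last place]\label{thm:last}
As $n\to\infty$, $D_n/n$ converges in distribution to a random variable $D\in(0,\infty)$. Its law does not depend on $a$, $\beta$ or $\alpha$, and
\[
\Pp(D>\tau)\sim\frac{9}{8\sqrt\pi}\,\tau^{-3/2}e^{-\tau}\qquad\text{as }\tau\to\infty.
\]
With probability tending to one, the load of the agent who is last after $D_n$ converges to $M$.
\end{theorem}

Garbage concentrates long before its final owner is known.

\begin{theorem}[Garbage condensation under partial disposal]\label{thm:garbage}
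Let $\alpha\in(0,1)$. For each $s>0$, $\Xi^K_{s,\alpha}$ converges in distribution as $K\to\infty$ to a random element $\Xi_{s,\alpha}$ of $\mathcal S$, and
\[
\mathbf x_n(s\log n)\longrightarrow\Xi_{s,\alpha}\qquad\text{in distribution as }n\to\infty.
\]
The largest entry of $\Xi_{s,\alpha}$ tends in probability to $0$ as $s\to0$, and to $1$ as $s\to\infty$.
\end{theorem}

Theorems~\ref{thm:freeze} and~\ref{thm:last} rely on the following description of all the payoffs.

\begin{theorem}[Coupling with the ranked diffusion]\label{thm:couple}
The game and the ranked diffusion can be coupled so that, with probability tending to one,
\[
\sup_{t\le n\log^2n}\ \max_{k\in[n]}\Bigl|\frac{P_{(k)}(t)}{an}-y_k(t/n)\Bigr|\le n^{-1/200}.
\]
\end{theorem}

\section{Proofs of the Main Results}

Replacing $\beta$ by $a\beta$ and rescaling, we take $a=M=1$. Put $\ell=\log n$ and $t_*=n\ell^2$. We write ``whp'' for ``with probability tending to one as $n\to\infty$''. Constants $C$ do not depend on $n$, and $(\mathcal F_t)$ is the filtration of the game.

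Ranks increase with payoff, and ties are broken by label. Write $Y_k=P_{(k)}$ and $Z_k=Y_{k+1}-Y_k$. An \emph{upset} is a contest won by the agent of lower rank. Two agents are \emph{close} if their payoffs differ by at most $\ell^2$. Whp every upset before $t_*$ is between close agents, since the expected number of other upsets is at most $n^2t_*e^{-\beta\ell^2}$.

We use the Koml\'os--Major--Tusn\'ady coupling \cite[Section~7.5]{ethier}. It couples a rate-one Poisson process $N$ with a standard Brownian motion $\tilde B$ so that
\begin{equation}\label{eq:kmt}
\Pp\Bigl(\sup_{u\le t}|N(u)-u-\tilde B(u)|>C\log t+q\Bigr)\le Ce^{-q/C},\qquad t\ge2,\ q\ge0.
\end{equation}
We also use two standard properties of reflection.
\begin{itemize}
\item[(R1)] If $f$ is smooth and convex and $c_1\le\dots\le c_n$, then $\sum_kf(y_k-c_k)$ is increased neither by sorting the coordinates nor by the reflection term in \eqref{eq:rbm}.
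\item[(R2)] The $\|\cdot\|_\infty$ distance between two solutions with the same driving increments is nonincreasing. If two solutions start together and their driving paths differ by an absolutely continuous $h$, their Euclidean distance at time $\tau$ is at most $\int_0^\tau|\dot h|$.
\end{itemize}
For (R1), exchanging an inverted pair does not increase the sum, and $f'(y_{k+1}-c_{k+1})\le f'(y_k-c_k)$ when $y_k=y_{k+1}$. For (R2), apply (R1) to each solution with $c$ equal to the other and $f(q)=|q|^p$, and then let $p\to\infty$ or take $p=2$.

\subsection{Crowding and rigidity}

We first show that few agents are close to one another. The starting point is the dispersion computation of \cite{li}, applied to a small group of agents.

\begin{lemma}[No crowding]\label{lem:crowd}
Fix $\eta>0$. The following hold whp, uniformly over all initial payoffs and all sets $A\subseteq[n]$.
\begin{enumerate}
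\item[(a)] For all $t\le t_*$, each interval of length $2\ell^2$ contains the payoffs of at most $n^\eta(1+|A|/\sqrt{1+nt})$ agents of $A$.
\item[(b)] Before $t_*$, each pair plays at most $n^\eta$ contests while close.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $r\ge2$ agents. Let $\Pi$ be the orthogonal projection onto the vectors of sum zero supported on them, and let $V=|\Pi P|^2$. A contest between $i$ and $j$ changes $V$ by $\pm2\langle\Pi P,e_i-e_j\rangle+|\Pi(e_i-e_j)|^2$. The matrix $\sum_{i<j}(e_i-e_j)(e_i-e_j)^\top$ acts as multiplication by $n$ on vectors of sum zero. The drift of $P_i$ is $b(P_i)$, where $b(q)=\sum_j\tanh(\beta(q-P_j)/2)$ is increasing. Hence the generator satisfies
\[
\mathcal LV=n(r-1)+2\sum_i(\Pi P)_i\,b(P_i)\ge n(r-1).
\]
For any $\eps>0$, the squared jumps of $V$, weighted by their rates, sum to at most $(4+\eps)nV+Cn$.

For $0<\lambda\le\ell^{-4}$ and large $n$, it follows that
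\[
\mathcal Le^{-\lambda V}\le n\lambda\bigl[(2+\eps)\lambda V-(r-1-\eps)\bigr]e^{-\lambda V}+e^{-\ell^2/2}.
\]
Indeed, if $\lambda V\le\ell^2$, the jumps of $\lambda V$ are $O(1/\ell)$ and Taylor's formula applies. Otherwise the bracket is positive and the left side is at most $n^2e^{1-\ell^2}$. Use this at time $u\le t$ with $\lambda=(\ell^4+(2+\eps)n(t-u))^{-1}$. The time derivative cancels the term containing $\lambda^2V$, and Gronwall's inequality gives
\[
\E e^{-V(t)/\ell^4}\le\bigl(1+(2+\eps)nt/\ell^4\bigr)^{-(r-1-\eps)/(2+\eps)}+te^{-\ell^2/2}.
\]
Since $\eps$ is arbitrary, for every $\delta>0$, all large $n$ and all $t\le t_*$,
\begin{equation}\label{eq:tuple}
\Pp(\text{the $r$ payoffs have diameter}\le2\ell^2\text{ at time }t)\le n^\delta(1+nt)^{-(r-1)/2}.
\end{equation}

Let $\rho$ be the bound in (a). If it fails at time $t$, at least $(\rho/2)^r$ ordered $r$-tuples from $A$ have diameter at most $2\ell^2$. By Markov's inequality this has probability at most $2^rn^{\delta-\eta r}\sqrt{1+nt}$. Take $r$ large and sum over a time grid of mesh $n^{-6}$. Whp no grid cell contains two contests, so every state visited is seen at an adjacent grid time. Starting from a smaller $\eta$ gives (a).

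By \eqref{eq:tuple} with $r=2$, the count in (b) has mean at most $n^{\eta/3}$ from any initial state. It therefore reaches $n^{\eta/2}$ with probability at most $1/2$. By the strong Markov property it exceeds $n^\eta$ with probability at most $2^{-n^{\eta/2}/2}$. A union bound over pairs gives (b).
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
Fix $\eta>0$. Whp,
\[
\max_k|Y_k(t)-v_kt|\le n^\eta\sqrt{1+nt}\qquad\text{for all }t\le t_*.
\]
The same holds with $ny(t/n)$ in place of $Y(t)$.
\end{lemma}

\begin{proof}
Fix $t_1\le t_*$, let $\gamma=\pm n^{-\eta/2}(1+nt_1)^{-1/2}$, and put $\Sigma(t)=\sum_ke^{\gamma(Y_k(t)-v_kt)}$. Stop when Lemma~\ref{lem:crowd}(a), with $A=[n]$ and exponent $\eta/4$, first fails. Until then,
\[
|b(Y_k)-v_k|\le\rho(t):=2n^{\eta/4}\bigl(1+n/\sqrt{1+nt}\bigr).
\]
By (R1) we may ignore the sorting after each contest, so the drift of $\Sigma$ is at most $(|\gamma|\rho(t)+n\gamma^2)\Sigma$. The integral of this coefficient over $[0,t_1]$ is $o(1)$. Since $\Sigma(0)=n$, the maximal inequality for supermartingales shows that the stopped process exceeds $n^2$ before $t_1$ with probability at most $2/n$. Otherwise $\gamma(Y_k-v_kt)\le2\ell$ for all $k$. Apply this with both signs and with the $O(\ell)$ values $t_1=2^{-j}t_*\ge1/(2n)$. For the diffusion the same proof works with $\rho=0$.
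\end{proof}

\subsection{The coupling}

Continuity estimates for the reflection map, such as those in \cite{harrison}, deteriorate with the dimension. We will apply the following one only to small groups of ranks over short periods.

\begin{lemma}[Stability of reflection]\label{lem:stable}
Let $p=w+\sum_{k<m}J_k(e_{k+1}-e_k)$ be a path in $\R^m$ with $p_1\le\dots\le p_m$. Suppose that each $J_k$ is nondecreasing, starts at zero, and increases only at times when $p_{k+1}-p_k\le\eps$. Suppose that $(w,J)$ is continuous, or is a right-continuous step function. Let $(p',w',J')$ satisfy the same conditions. If $\|w-w'\|_\infty\le\eps$ at all times, then $\|p-p'\|_\infty\le2m^2\eps$ at all times.
\end{lemma}

\begin{proof}
On a bounded time interval, let $G_k=\sup(J_k-J_k')\ge0$ and $G_0=G_m=0$. At a time of increase of $J_k$, comparing the $k$th gaps of $p$ and $p'$ gives
\[
2(J_k-J'_k)\le G_{k-1}+G_{k+1}+3\eps.
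\]
At other times $J_k-J_k'$ does not increase. Thus $2G_k\le G_{k-1}+G_{k+1}+3\eps$, and the discrete maximum principle yields $G_k\le\frac32\eps k(m-k)$. By symmetry $|J_k-J'_k|\le\frac38m^2\eps$, which implies the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:couple}]
Attach the Poisson clocks $N_{kl}=N_{lk}$ to pairs of ranks instead of pairs of agents. This does not change the law of the game. Then
\begin{equation}\label{eq:discrete}
Y=W+U+\sum_kJ_k(e_{k+1}-e_k),\qquad W_k=\sum_{l\ne k}\sgn(k-l)N_{kl}.
\end{equation}
Here $U$ jumps by $2(e_k-e_l)$ at an upset between ranks $k<l$, and $J_k$ records the decrease of $Y_1+\dots+Y_k$ caused by sorting. The process $J_k$ increases only if $Z_k\le1$ before the contest, and then $Z_k\le3$ after it.

Couple the $N_{kl}$ independently with Brownian motions $B_{kl}$ by \eqref{eq:kmt}, and put $W_k'(t)=v_kt+\sum_{l\ne k}\sgn(k-l)B_{kl}(t)$. These coordinates have variances $(n-1)t$ and covariances $-t$. The reflection $Y'$ of $W'$ is therefore $Y'(t)=ny(t/n)$ for a ranked diffusion $y$.

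For fixed $t\le t_*$, $W_k(t)-W'_k(t)$ is a sum of $n-1$ independent centered variables whose $L^p$ norms are $O(\ell)$. By the Marcinkiewicz--Zygmund inequality, its $L^p$ norm is $O(\sqrt n\,\ell)$ for every $p\ge2$. Whp all coordinates of $W(t)-vt$ and $W'(t)-vt$ oscillate by at most $\sqrt n\,\ell$ between consecutive integer times. A union bound gives, whp,
\begin{equation}\label{eq:noise}
\sup_{t\le t_*}\|W(t)-W'(t)\|_\infty\le n^{0.6}.
\end{equation}

We work on the events of Lemmas~\ref{lem:crowd} and~\ref{lem:rigid} with $\eta=0.001$. Up to time $t_0=n^{0.98}$, rigidity gives $\|Y-Y'\|_\infty\le4n^{0.991}$. Divide $[t_0,t_*]$ into $O(n^{0.24}\ell^2)$ periods of length at most $n^{0.76}$. Whp every coordinate of $W'(t)-vt$ oscillates by at most $n^{0.88}\ell$ in each period.

Consider a period starting at time $t$. Call the $k$th gap a \emph{wall} if $Z_k(t)\ge t_0$. Let $m=\lceil n^{0.04}\rceil$. Any $m$ consecutive gaps sum to at least $2mt_0-n^{1.002}\ge mt_0$, so the walls cut the ranks into groups of size at most $m$. Let $\tilde Y$ start from $Y(t)$ and solve the reflection problem driven by the increments of $W'$.

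Stop at the first time when a wall of $Y$ or $\tilde Y$ has width at most $t_0/2$. Up to and including that time, no reflection or sorting acts across a wall, and each group consists of the same agents. All upsets take place within groups, and each group has at most $m^2n^\eta$ of them. Lemma~\ref{lem:stable} therefore applies in each group. Comparing $Y$ and $\tilde Y$ with the straight path $u\mapsto Y(t)+v(u-t)$, we find that both stay within $O(m^2n^{0.88}\ell)=o(t_0)$ of it. Hence the stopping time does not occur in the period.

Comparing $Y$ with $\tilde Y$ and using \eqref{eq:noise} now gives $\|Y-\tilde Y\|_\infty\le Cn^{0.68}$ throughout the period. By (R2), $\|\tilde Y-Y'\|_\infty\le\|Y(t)-Y'(t)\|_\infty$. The errors of successive periods thus add, and
\[
\sup_{t\le t_*}\|Y(t)-Y'(t)\|_\infty\le4n^{0.991}+Cn^{0.92}\ell^2\le n^{0.995}.
\]
This proves the theorem. For later use, the count of upsets also gives, whp,
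\begin{equation}\label{eq:upsets}
U_1(t_*)-U_1(t_0)\le\sqrt n.\qedhere
\end{equation}
\end{proof}

\subsection{Small gaps of the ranked diffusion}

Every estimate in this subsection is uniform in $n$ and in the choice of gaps. Constants may depend on the number of gaps involved.

\begin{lemma}[Exponential bound]\label{lem:exp}
For any set $S$ of $r$ gaps and any $\tau\ge1$,
\[
\E\exp\Bigl(-\sum_{k\in S}z_k(\tau)\Bigr)\le e^{-r\tau+C\sqrt\tau}.
\]
\end{lemma}

\begin{proof}
We first bound the means. Fix $k$ and put $g(\tau)=\max_j\bigl(y_j(\tau)-v_j\tau-\tau|j-k|\bigr)$. For $u\ge\tau>0$, the sequence $v_ju+2\tau|j-k|$ is nondecreasing in $j$. Let $\gamma=\tau^{-1/2}$ and
\[
\Sigma(u)=\sum_j\exp\bigl\{\gamma\bigl(y_j(u)-v_ju-2\tau|j-k|\bigr)\bigr\}.
\]
By (R1), $e^{-\gamma^2u/2}\Sigma(u)$ is a supermartingale for $u\ge\tau$. Moreover, $e^{\gamma g(2\tau)}\le\Sigma(2\tau)$ and $\Sigma(\tau)\le(1+2/\sqrt\tau)e^{\gamma g(\tau)}$. The conditional Jensen inequality gives
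\[
\E g(2\tau)\le\E g(\tau)+\sqrt\tau\bigl(\tfrac12+\log(1+2/\sqrt\tau)\bigr).
\]
The same supermartingale without the term $|j-k|$, started at time zero, gives $\E g(\tau)\le\sqrt\tau(\frac12+\log n)$. This tends to zero with $\tau$. Summing over dyadic times, we obtain $\E y_k(\tau)\le v_k\tau+C\sqrt\tau$ for $\tau\ge1$. The symmetry $y_k\leftrightarrow-y_{n+1-k}$ gives the matching lower bound. Hence $\E z_k(\tau)\ge2\tau-C\sqrt\tau$.

The vector $\sum_{k\in S}(e_{k+1}-e_k)$ has squared norm at most $2r$. By (R2), $F=\sum_{k\in S}z_k(\tau)$ is a Lipschitz function of $B$ for the Cameron--Martin norm, with constant $\sqrt{2r\tau}$. Gaussian concentration \cite{ledoux} states that $\E e^{\E F-F}\le e^{\mathrm{Lip}(F)^2/2}$. The right side is at most $e^{r\tau}$, which completes the proof.
\end{proof}

With $L_0=L_n=0$, the gaps satisfy
\begin{equation}\label{eq:gap}
dz_k=2\,d\tau+d(B_{k+1}-B_k)+2\,dL_k-dL_{k-1}-dL_{k+1}.
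\end{equation}
From any time $u$, let the \emph{free gap} $\hat z_k$ start at $z_k(u)$, follow the first two terms of \eqref{eq:gap}, and reflect at zero. The one-dimensional reflection formula gives $z_k\le\hat z_k$, with equality until a neighboring gap vanishes. Free gaps with pairwise nonadjacent indices evolve independently.

Write $\mathcal Q_u$ for the semigroup of one free gap, or of several independent ones. Each has generator $\partial^2+2\partial$ with the Neumann boundary condition. The decreasing function
\[
\phi(z)=(1+z)e^{-z}
\]
satisfies $\mathcal Q_u\phi=e^{-u}\phi$.

\begin{lemma}[One free gap]\label{lem:free}
For $\kappa>1$ put $c_\kappa=\frac1{2\sqrt\pi}\int_0^\infty(1+q)e^{-(\kappa-1)q}\,dq$, so that $c_2=\pi^{-1/2}$. Then
\[
\mathcal Q_u(e^{-\kappa\,\cdot})(z)\le c_\kappa u^{-3/2}e^{-u}\phi(z).
\]
As $u\to\infty$, the ratio of the two sides tends to one uniformly in $0\le z\le u^{1/3}$.
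\end{lemma}

\begin{proof}
The function $G=e^{u+z}\mathcal Q_uf(z)$ solves $\partial_uG=\partial_z^2G$, with $\partial_zG=G$ at zero. The eigenfunctions of this Robin problem are $\psi_\omega(z)=\omega\cos\omega z+\sin\omega z$. Hence the transition density of the free gap from $z$ to $q$ is
\[
e^{q-z-u}\,\frac2\pi\int_0^\infty e^{-u\omega^2}\,\frac{\psi_\omega(z)\psi_\omega(q)}{1+\omega^2}\,d\omega.
\]
The bound follows from $|\psi_\omega(z)|\le\omega(1+z)$. For the asymptotics, replace $\omega$ by $\omega/\sqrt u$ and use dominated convergence.
\end{proof}

Let $\mathcal C_j(u,u')$ be the event that $z_j$ vanishes at some time in $[u,u']$.

\begin{lemma}[Cost of an extra collision]\label{lem:extra}
Let $S,S'$ be disjoint sets of gaps with $|S|+|S'|=r+1$. For $1\le u\le u'\le u+1$,
\[
\E\Bigl[\prod_{j\in S'}\ind_{\mathcal C_j(u,u')}\prod_{k\in S}\phi(z_k(u'))\Bigr]\le Ce^{-(r+1/2)u}.
\]
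\end{lemma}

\begin{proof}
Let $O_j$ be $2$ plus the oscillation of $B_{j+1}-B_j$ on $[u,u']$. On $\mathcal C_j(u,u')$, equation \eqref{eq:gap}, integrated from the last zero, gives $z_j(u')\le O_j$. Put $\kappa=(r+\frac23)/(r+1)<1$. Then $\ind_{\mathcal C_j(u,u')}\le e^{\kappa(O_j-z_j(u'))}$ and $\phi(z)\le Ce^{-\kappa z}$. The $O_j$ have Gaussian tails. H\"older's inequality with exponent $1/\kappa$ and Lemma~\ref{lem:exp} bound the expectation by $Ce^{-(r+2/3)u+C\sqrt u}$.
\end{proof}

The next lemma is the main step. The estimates above show that a limit is approached at a rate independent of $n$. Its value can then be computed with $n$ fixed.

\begin{lemma}[Uniform asymptotics of small gaps]\label{lem:moments}
Fix $r\ge1$ and $\kappa>1$. Let $S$ be a set of $r$ pairwise nonadjacent gaps. Put $\lambda=v-\sum_{k\in S}(e_{k+1}-e_k)$, $\chi(d)=d/(d+2)$, and
\[
A_S=\prod_{\substack{j<l\\(j,l)\notin\{(k,k+1):\,k\in S\}}}\frac{\chi(\lambda_l-\lambda_j)}{\chi(v_l-v_j)}.
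\]
Then $A_S\le C$, and as $\tau\to\infty$, uniformly in $n$ and $S$,
\[
\E\prod_{k\in S}e^{-\kappa z_k(\tau)}=(A_S+o(1))\bigl(c_\kappa\tau^{-3/2}e^{-\tau}\bigr)^r.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: comparison with free gaps.}
Write $z_S=(z_k)_{k\in S}$ and $\Phi(z_S)=\prod_{k\in S}\phi(z_k)$. Let $0\le g\le\Phi$ be nonincreasing in each coordinate. Then $\mathcal Q_ug$ is nonincreasing and at most $e^{-ru}\Phi$. Free gaps started at time $u$ dominate $z_S$. They agree with it at time $u'$ unless $\mathcal C_j(u,u')$ occurs for one of the at most $2r$ neighbors $j$ of $S$. For $1\le u\le u'\le\min(u+1,\tau)$, Lemma~\ref{lem:extra} therefore gives
\[
0\le\E\,\mathcal Q_{\tau-u'}g(z_S(u'))-\E\,\mathcal Q_{\tau-u}g(z_S(u))\le Ce^{-r\tau-u/2}.
\]
Summing over consecutive intervals, we get, for $1\le\sigma\le\tau$,
\begin{equation}\label{eq:tele}
0\le\E g(z_S(\tau))-\E\,\mathcal Q_{\tau-\sigma}g(z_S(\sigma))\le Ce^{-r\tau-\sigma/2}.
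\end{equation}
With $g=\Phi$, this shows that $e^{r\sigma}\E\Phi(z_S(\sigma))$ increases to a limit $A'_S\le C$, and is within $Ce^{-\sigma/2}$ of that limit.

Now take $g=\prod_{k\in S}e^{-\kappa z_k}$ and $\sigma=\tau^{1/4}$. The event that some coordinate of $z_S(\sigma)$ exceeds $(\tau-\sigma)^{1/3}$ contributes at most $e^{r\sigma}\phi((\tau-\sigma)^{1/3})=o(1)$ to $e^{r\sigma}\E\Phi(z_S(\sigma))$. Lemma~\ref{lem:free} and \eqref{eq:tele} thus give the stated asymptotics with $A'_S$ in place of $A_S$.

\emph{Step 2: the value of the limit.}
Fix $n$. For $\mu\in\R^n$ with distinct entries, consider the Bethe function \cite{lieb}
\[
\Psi_\mu(y)=\frac1{n!}\sum_{\pi}\ \prod_{j<l}\frac{\mu_{\pi(l)}-\mu_{\pi(j)}+2}{\mu_{\pi(l)}-\mu_{\pi(j)}}\ \exp\Bigl(\sum_j\mu_{\pi(j)}y_j\Bigr),
\]
where $\pi$ runs over the permutations of $[n]$. It is an antisymmetric entire function of $\mu$ divided by the Vandermonde determinant, so it extends analytically to all $\mu$. At $y=0$ the numerator is an antisymmetric polynomial of degree at most $\binom n2$, and comparing top-degree terms gives $\Psi_\mu(0)=1$. Clearly $\Delta\Psi_\mu=|\mu|^2\Psi_\mu$. Pairing permutations that differ in positions $k$ and $k+1$ shows that $(\partial_{k+1}-\partial_k-2)\Psi_\mu=0$ on $\{y_k=y_{k+1}\}$.

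Set $H(y)=e^{-\langle v,y\rangle}\Psi_\lambda(y)$. This function is invariant under common shifts of the coordinates. It satisfies $(\partial_{k+1}-\partial_k)H=0$ on $\{y_k=y_{k+1}\}$, and
\[
\bigl(\tfrac12\Delta+v\cdot\nabla\bigr)H=\tfrac12(|\lambda|^2-|v|^2)H=-rH.
\]

To expand $H$, take $\mu=\lambda+\eps\sum_{k\in S}(e_{k+1}-e_k)$ and extract the constant term in $\eps$ of each summand. This writes $H$ as a sum of terms $R_{\lambda'}(y)e^{\langle\lambda'-v,y\rangle}$, where $\lambda'$ runs over the distinct rearrangements of $\lambda$ and the $R_{\lambda'}$ are polynomials. The term $\lambda'=\lambda$ comes from the $2^r$ permutations that only exchange pairs $k,k+1$ with $k\in S$. Since
\[
(1+1/\eps)e^{\eps z}+(1-1/\eps)e^{-\eps z}\longrightarrow2(1+z)
\quad\text{and}\quad\prod_{j<l}\chi(v_l-v_j)=\frac1{n!},
\]
this term equals $\Phi(z_S)/A_S$.

For $\lambda'\ne\lambda$ we have $\langle\lambda-\lambda',y\rangle=\sum_jd_jz_j$, where $d_j=\sum_{i>j}(\lambda_i-\lambda'_i)$. The $d_j$ are nonnegative integers, because $\lambda$ is nondecreasing. Also $\lambda_j<\lambda_{j+1}$ for every $j\notin S$, so the vanishing of all $d_j$ with $j\notin S$ would force $\lambda'=\lambda$. Each remaining term is therefore bounded by a polynomial times $\exp(-\sum_{k\in S\cup\{j\}}z_k)$ for some $j\notin S$. For fixed $n$, the moments of $y(\tau)$ grow polynomially in $\tau$. By H\"older's inequality and Lemma~\ref{lem:exp}, the remaining terms have expectation $o(e^{-r\tau})$.

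The expansion also shows that $H$ and its gradient grow at most polynomially on the state space. By It\^o's formula, $e^{r\tau}H(y(\tau))$ is a martingale with mean $H(0)=1$. Letting $\tau\to\infty$ gives $A'_S/A_S=1$.
\end{proof}

For a single gap the product telescopes:
\begin{equation}\label{eq:Ak}
A_{\{k\}}=\Omega_{k-1}\Omega_{n-k-1},\qquad
\Omega_q=\prod_{d=1}^q\frac{\chi(2d+1)^2}{\chi(2d)\chi(2d+2)}=\frac{9(q+1)(q+2)}{2(2q+3)^2}.
\end{equation}
Note that $\Omega_0=1$ and $\Omega_q\to9/8$ as $q\to\infty$.

\subsection{Freezing of the ranking}

We now return to the game and determine when its gaps vanish for the last time.

\begin{proof}[\bf Proof of Theorem~\ref{thm:freeze}]
Put $\tau=\ell-\frac32\log\ell+\theta$, $t=n\tau$, and $\Lambda=\frac{81}{64\sqrt\pi}e^{-\theta}$. Then $n\tau^{-3/2}e^{-\tau}\to e^{-\theta}$.

\emph{Step 1: the gaps at time $t$.}
Call a set $S$ of $r$ gaps separated if its indices are at distance at least $\sqrt n$ from each other and from $0$ and $n$. For such $S$, the products $A_S$ and $\prod_{k\in S}A_{\{k\}}$ differ in boundedly many factors, each of which is $1+O(n^{-1/2})$. By \eqref{eq:Ak}, $A_S=(81/64)^r+o(1)$. There are $O(n^{r-1/2})$ other sets, and Lemma~\ref{lem:exp} bounds the term of each in the following sum by $n^{-r+o(1)}$. Lemma~\ref{lem:moments} therefore gives
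\[
\sum_{|S|=r}\E\prod_{k\in S}e^{-2z_k(\tau)}\longrightarrow\frac{\Lambda^r}{r!}.
\]
By the Bonferroni inequalities, $\E\prod_k(1-e^{-2z_k(\tau)})\to e^{-\Lambda}$. Lemma~\ref{lem:moments} also gives $\E\sum_ke^{-3z_k(\tau)/2}\le C$. Lemma~\ref{lem:exp} shows that, for fixed $h$, whp no two adjacent gaps are both at most $h$.

Theorem~\ref{thm:couple} transfers these facts to the game. The sums $\Sigma_n=\sum_ke^{-3Z_k(t)/(2n)}$ are tight, whp no two adjacent gaps are both at most $hn$, and
\begin{equation}\label{eq:product}
\E\prod_k\bigl(1-e^{-2Z_k(t)/n}\bigr)\longrightarrow e^{-\Lambda}.
\end{equation}
These are statements about the law of $Y(t)$, and we make no further use of the coupling.

\emph{Step 2: removing upsets.}
Condition on $\mathcal F_t$. For $u\ge t$ let $\bar Y(u)=Y(t)+W(u)-W(t)$. Let $\bar Z_k$ be its gaps, and let $\zeta$ be the first time one of them is zero. Up to time $\zeta$, the ordered payoffs follow $\bar Y$ as long as there is no upset.

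Each $\bar Z_k$ jumps by $+2$ at rate $1$, and by $+1$ and $-1$ at rate $n-2$ each. Its generator multiplies $e^{-\gamma z}$ by
\[
\Gamma(\gamma)=(n-2)(2\cosh\gamma-2)+e^{-2\gamma}-1.
\]
The positive root of $\Gamma$ is $\gamma_n\sim2/n$, and $\bar Z_k$ hits zero with probability $e^{-\gamma_nZ_k(t)}$. Dynkin's formula for the function $e^{-\gamma_nz}-e^{-\beta z}$, which is nonnegative for $z\ge0$, gives
\[
\E\Bigl[\int_t^\zeta e^{-\beta\bar Z_k(u)}du\Bigm|\mathcal F_t\Bigr]\le\frac{e^{-\gamma_nZ_k(t)}}{\Gamma(\beta)}.
\]
Before $\zeta$ we have $\bar Y_l-\bar Y_k\ge\bar Z_k+l-k-1$ for $k<l$, so the total rate of upsets is at most $C\sum_ke^{-\beta\bar Z_k}$. Since $\Gamma(\beta)\ge n/C$, the conditional probability of an upset by time $\zeta$ is at most $C\Sigma_n/n$. Hence $\Pp(T_n\le t)=\Pp(\zeta=\infty)+o(1)$.

\emph{Step 3: independence of the remaining collisions.}
The conditional probability that some gap with $Z_k(t)>hn$ ever hits zero is at most $e^{-h/4}\Sigma_n$. Removing these gaps changes the product in \eqref{eq:product} by at most the same amount. The other gaps are tight in number and whp pairwise nonadjacent.

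Two nonadjacent gaps share only four clocks. By the functional central limit theorem, any fixed number of pairwise nonadjacent processes $\bar Z_k(t+n\,\cdot)/n$ have increments converging to independent Brownian motions with drift $2$ and variance $2$. Such a motion, started at $z$, hits zero with probability $e^{-2z}$. The convergence extends to hitting probabilities over infinite time, because the probability that $\bar Z_k$ is zero after time $t+nu$ is at most $e^{nu\Gamma(\gamma_n/2)}=e^{-(1+o(1))u}$. Letting $n\to\infty$ and then $h\to\infty$, we obtain
\[
\Pp(\zeta=\infty\mid\mathcal F_t)-\prod_k\bigl(1-e^{-2Z_k(t)/n}\bigr)\longrightarrow0\qquad\text{in probability}.
\]
Together with \eqref{eq:product}, this proves the theorem.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:last}]
Let $D^{(n)}$ be the supremum of the zeros of $z_1$. For $u\ge\tau\ge1$, put
\[
g(u)=\E\bigl[\ind_{\mathcal C_1(\tau,u)}+(1-\ind_{\mathcal C_1(\tau,u)})e^{-2z_1(u)}\bigr].
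\]
For a free gap, $e^{-2\hat z_1}$ stopped at the first zero is a martingale. Comparison with the free gap started at time $u$, followed by Lemma~\ref{lem:extra}, gives
\[
0\le g(u+1)-g(u)\le\E\bigl[\ind_{\mathcal C_2(u,u+1)}\bigl(\ind_{\mathcal C_1(u,u+1)}+\phi(z_1(u+1))\bigr)\bigr]\le Ce^{-3u/2}.
\]
Now $g(\tau)=\E e^{-2z_1(\tau)}$, and $g(u)\to\Pp(D^{(n)}\ge\tau)$ as $u\to\infty$. By Lemma~\ref{lem:moments} and \eqref{eq:Ak},
\[
\Pp(D^{(n)}\ge\tau)=(\Omega_{n-2}+o(1))\pi^{-1/2}\tau^{-3/2}e^{-\tau}
\]
as $\tau\to\infty$, uniformly in $n$.

The gap equations \eqref{eq:gap} for different $n$ can be driven by one sequence of Brownian motions. Removing the top particle then weakly increases all remaining gaps at all times \cite{sarantsev}. Thus $D^{(n)}$ increases to a limit $D\ge D^{(2)}>0$. By the uniform estimate, $D$ is finite and has the stated tail.

We next show that, for each fixed $\tau>0$,
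\begin{equation}\label{eq:D}
\Pp(D_n>n\tau)=\Pp(D^{(n)}\ge\tau)+o(1).
\end{equation}
Whp $D_n\le T_n<t_*$. If also $D_n>n\tau$, then $Z_1\le1$ at some time in $[n\tau,t_*]$. Under the coupling, $z_1\le3n^{-1/200}$ at some time $\ge\tau$. By the strong Markov property of $y$ and comparison with the free gap, $z_1$ then hits zero with conditional probability $1-o(1)$. This gives one inequality in \eqref{eq:D}.

If $D_n\le n\tau$, then $J_1$ is constant after $n\tau$. Compare the first coordinates of \eqref{eq:rbm} and \eqref{eq:discrete}. Theorem~\ref{thm:couple}, \eqref{eq:noise} and \eqref{eq:upsets} give $L_1(\ell^2)-L_1(\tau)\le Cn^{-1/200}$, except on an event of probability $o(1)$. On the other hand, suppose $D^{(n)}\ge\tau$, and let $\sigma$ be the first zero of $z_1$ in $[\tau,\infty)$. Except on an event of probability $o(1)$, we have $\sigma\le\ell^2-1$. By \eqref{eq:gap},
\[
2\bigl(L_1(\sigma+1)-L_1(\sigma)\bigr)\ge\sup_{0\le u\le1}\bigl[-2u-(B_2-B_1)(\sigma+u)+(B_2-B_1)(\sigma)\bigr].
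\]
The right side is almost surely positive, and its law does not depend on $n$. Hence $\Pp(D_n\le n\tau,\,D^{(n)}\ge\tau)\to0$. This proves \eqref{eq:D}, and so $D_n/n$ converges in distribution to $D$.

Finally, letting $\theta\to\infty$ in the proof of Theorem~\ref{thm:freeze} shows that whp there is no tie or upset after $t_*$. The last agent then never wins again. Almost surely there are infinitely many runs of $n-1$ consecutive contests in which it meets every other agent. Each run multiplies the garbage held by the others by $1-\alpha$, so its own load converges to $M$.
\end{proof}

\subsection{Garbage condensation}\label{sec:garbage}

We now describe the lowest agents at times of order $\ell$. The clocks are again attached to pairs of agents. Let $N_i(u)$ be the number of contests played by agent $i$ up to time $u$, and put
\[
X_i(u)=\frac{P_i(u)+(n-1)u}{\sqrt n},\qquad F_i(u)=\frac{(n-1)u-N_i(u)}{\sqrt n}.
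\]
We call $X_i$ the height of $i$. The difference $X_i-F_i$ is $2/\sqrt n$ times the number of wins of $i$, so it is nonnegative and nondecreasing. Over a time interval of length $O(\ell)$, \eqref{eq:kmt} couples each $F_i$ within $n^{-1/4}$ of a standard Brownian motion, except with probability $O(n^{-2})$.

\begin{lemma}[The lowest agents]\label{lem:edge}
Fix $s,K>0$ and let $t=s\ell-K$. There are random centerings $m_n$ with the following property. For every $h\in\R$, take the paths $(X_i(t+u)-m_n)_{0\le u\le K}$ that enter $(-\infty,h]$, together with the contest times among these agents. They converge in distribution to the corresponding finite collection of paths and clocks of the Brown--Resnick garbage system.
\end{lemma}

\begin{proof}
Put $c=\sqrt{t\ell}$, so that $c/t\to s^{-1/2}$. All times in this proof are at most $t+K$.

\emph{Step 1: some agent reaches depth $c$.}
Fix $\eta\in(0,1/10)$. Put $u_0=n^{-\eta}$, and let $A$ be the set of the $\lceil n^{1/2+2\eta}\rceil$ lowest agents at time $u_0$. By Lemma~\ref{lem:rigid}, whp the $k$th lowest height at each time $u\ge u_0$ is
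\[
2(k-1)u/\sqrt n+O(n^{\eta/4}\sqrt u).
\]
Whp all $|F_i|$ stay below $\ell^2$. Hence the agents outside $A$ stay above height $n^\eta$ after $u_0$.

Let $m=\lceil n^{1/2-\eta}\rceil$. The $m$ lowest heights are $o(1)$ at time $2u_0$, and they remain below $n^{\eta/2}$. Any agent close to one of them thus belongs to $A$. Apply Lemma~\ref{lem:crowd}(a) to $A$ from time $u_0$. After time $2u_0$, each of the $m$ lowest agents is close to at most $n^{4\eta}$ others, and so wins at rate at most $2m$.

At time $2u_0$, place one token on each of the $m$ lowest agents. When agents leave this group, pass their tokens to the agents who enter it. Passing a token never increases its height. Whp the holders of each token win at most $4mt=o(\sqrt n)$ contests in total before time $t$. For each token, count the contests of its holders against agents without a token. These counting processes have constant intensity $n-m$ and no common jumps, so they are independent Poisson processes. By \eqref{eq:kmt}, the heights of the tokens at time $t$ are bounded above, up to $o(1)$, by $m$ independent centered Gaussian variables of variance $(1+o(1))t$. Their minimum is $-(\sqrt{1-2\eta}+o(1))c$ whp. Since $\eta$ is arbitrary, whp
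\begin{equation}\label{eq:min}
\min_iX_i(t)\le-(1-o(1))c.
\end{equation}

\emph{Step 2: such agents move freely after time $t/2$.}
Fix $\eps\in(0,1/100)$, and define $u_0$ and $A$ with $\eta=\eps^2/10$. Whp all $F_i$ are $o(1)$ before $u_0$ and oscillate by $O(\sqrt\ell)$ on $[t,t+K]$. Their increments after $u_0$ are independent of $A$.

For fixed $q>0$, a Brownian motion reaches $-qc$ by time $t+K$ with probability $n^{-q^2/2+o(1)}$. Its bridge on $[0,t]$ is independent of its value at $t$, and exceeds $\eps c$ in absolute value with probability at most $2n^{-2\eps^2}$. First moment bounds over $A$ therefore show that whp:
\begin{enumerate}
\item[(i)] no $F_i$ with $i\in A$ reaches $-(1+\eps)c$;
\item[(ii)] at most $n^{0.48}$ of them reach $-c/4$;
\item[(iii)] each of them that is below $-(1-\eps^2)c$ at some time in $[t,t+K]$ satisfies $|F_i(u)+cu/t|\le3\eps c$ for all $u$.
\end{enumerate}
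Since $X_i\ge F_i$, (ii) shows that at most $n^{0.48}$ agents ever have height below $-c/4$. An agent below $-c/3$ thus wins at rate at most $n^{0.48}+1$. Whp each agent wins at most $n^{0.49}$ contests while below $-c/3$.

For $u\ge t/2$, put $\hat X_i(u)=X_i(t/2)+F_i(u)-F_i(t/2)$. Then $F_i\le\hat X_i\le X_i$. Call $i$ \emph{low} if $\hat X_i$ is below $-(1-\eps^2)c$ at some time in $[t,t+K]$. A low agent belongs to $A$, and by (i) its constant difference $\hat X_i-F_i$ is at most $2\eps c$. By (iii), every low agent satisfies the first of the bounds
\begin{equation}\label{eq:low}
|\hat X_i(u)+cu/t|\le5\eps c,\qquad X_i(u)-\hat X_i(u)\le2n^{-0.01}\qquad(u\ge t/2).
\end{equation}
The second holds until $X_i$ first reaches $-c/3$. The first bound then shows that this never happens, so both hold throughout.

By a diagonal argument, these conclusions hold whp with $\eps=\eps_n\to0$ sufficiently slowly. By \eqref{eq:min}, we may also arrange that $\eps_n^2c\to\infty$ and that whp $\min_iX_i(t)\le-(1-\eps_n^2/2)c$.

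\emph{Step 3: the Poisson limit.}
Let $G=\{i:|X_i(t/2)+c/2|\le5\eps_nc\}$. Whp $G$ contains every low agent and $|G|\le n^{0.48}$. Condition on $\mathcal F_{t/2}$. The contests of different agents of $G$ against $[n]\setminus G$ form independent Poisson processes. Contests within $G$ change each $\hat X_i$ by $o(1)$. Hence, whp and uniformly in $i\in G$ and $u\ge t/2$,
\[
\hat X_i(u)=X_i(t/2)+\tilde B_i(u-t/2)+o(1),
\]
where the $\tilde B_i$ are independent Brownian motions, independent of the clocks within $G$.

Let $\nu(q)$ be the conditional expected number of the variables $X_i(t/2)+\tilde B_i(t/2)$, $i\in G$, that are at most $q$. Whp their minimum lies in
\[
\bigl[-(1+6\eps_n)c,\ -(1-\eps_n^2/3)c\bigr].
\]
Each variable is below the right endpoint with conditional probability $o(1)$. By independence, $\nu$ tends in probability to $0$ at the left endpoint and to $\infty$ at the right one. We can therefore choose $m_n$ in this interval with $\nu(m_n)=1$ whp.

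Each of these Gaussian variables has mean $-(\frac12+o(1))c$ and variance $t/2$. Its density $f_i$ satisfies
\[
\frac{f_i(m_n+q)}{f_i(m_n)}=\exp\bigl\{(s^{-1/2}+o(1))q-q^2/t\bigr\},
\]
uniformly in $i$ and $q$. It follows that $\nu'(m_n+q)\to s^{-1/2}e^{q/\sqrt s}$, with the bound $C(e^{q/(2\sqrt s)}+e^{2q/\sqrt s})$. This bound is integrable against the probability that a Brownian motion started at $q$ enters $(-\infty,h]$ by time $K$. The Poisson limit theorem for independent rare events gives the asserted convergence for the Brownian paths, jointly with the independent clocks within $G$.

Finally, $m_n+h+1<-(1-\eps_n^2)c$ for large $n$. Thus an agent is low if either its Brownian path or its true path enters $(-\infty,m_n+h]$ during $[t,t+K]$. By \eqref{eq:low}, its two paths then differ by $o(1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:garbage}]
\emph{Step 1: convergence over a bounded time window.}
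In the Brown--Resnick system, the grain jumps only downward. Between jumps it follows its carrier, and these increments combine into a Brownian motion. Its position is therefore at most its starting point plus a Brownian motion. Only finitely many particles enter a given half-line $(-\infty,h]$ during $[0,K]$, so the grain makes finitely many moves. The probability that it exceeds $h$ before time $K$ tends to zero as $h\to\infty$.

Garbage in the game can also be represented by a grain. Mark each contest independently with probability $\alpha$, and at a marked contest move any grain on the winner to the loser. Given the contests and their outcomes, the law of the grain's carrier evolves exactly as the vector of loads.

Let $\mathbf x_n^K\in\mathcal S$ be the ordered loads at time $s\ell$ obtained by moving all garbage to the lowest agent at time $s\ell-K$. This does not affect the payoffs. Apply Lemma~\ref{lem:edge} with level $h+1$. In the limit, the particles have distinct positions at all ringing times. Hence whp no contest in this window is an upset with a winner of height at most $m_n+h$. The conditional law of the grain, killed when its height exceeds $m_n+h$, is then an almost surely continuous function of finitely many paths and clocks, so it converges. Letting $h\to\infty$ shows that $\mathbf x_n^K\to\Xi^K_{s,\alpha}$ in distribution.

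\emph{Step 2: loss of memory.}
Two grains that use the same marks stay together once they meet. While apart, they meet at rate $\alpha$, whichever carrier wins. Therefore
\[
\E\|\mathbf x_n(s\ell)-\mathbf x_n^K\|_1\le2e^{-\alpha K}.
\]
The space $\mathcal S$ is complete, separable and bounded, so the Wasserstein distance $d$ between laws on $\mathcal S$ is complete and metrizes weak convergence. Step~1 gives $d(\Xi^K_{s,\alpha},\Xi^{K'}_{s,\alpha})\le2e^{-\alpha K}+2e^{-\alpha K'}$. Hence the limit $\Xi_{s,\alpha}$ exists, $\mathbf x_n(s\ell)$ converges to it in distribution, and
\begin{equation}\label{eq:wass}
d(\Xi^K_{s,\alpha},\Xi_{s,\alpha})\le2e^{-\alpha K}\qquad\text{for all }s,K>0.
\end{equation}

\emph{Step 3: large $s$.}
Replace each position $q$ at time $u$ by $q/\sqrt s+u/(2s)$. The particles now form a Poisson process of intensity $e^q\,dq$ at every time, and each moves with generator $(\partial^2+\partial)/(2s)$. As $s\to\infty$, the lowest particle remains lowest throughout $[0,K]$ with probability tending to one. In that case $\Xi^K_{s,\alpha}=(1,0,0,\dots)$. By \eqref{eq:wass}, the largest entry of $\Xi_{s,\alpha}$ tends to $1$ in probability.

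\emph{Step 4: small $s$.}
Keep the coordinates of Step~3, and run two grains that are independent given the paths and clocks. Let $I(u)$ indicate that they have the same carrier, so that $\E I(u)=\E\|\Xi^u_{s,\alpha}\|_2^2$. Let $\xi(u)$ be the position of the first grain and $R(u)$ the number of particles below it.

When apart, the grains meet at rate $\alpha$. When together, they separate at rate $2\alpha(1-\alpha)R$. The number of separations exceeds the number of meetings by at most one, so
\[
\E\int_0^KI(u)R(u)\,du\le C_K:=\frac{1+\alpha K}{2\alpha(1-\alpha)}.
\]
Let $f(q)=\tanh(q/4)$, which satisfies $f''+f'\ge f'/2$. The process $If(\xi)$ is bounded by $1$ in absolute value, and its expected number of jumps on $[0,K]$ is at most $C_K+K$. It\^o's formula gives
\[
\E\int_0^KI(u)f'(\xi(u))\,du\le8s(1+C_K+K).
\]
Let $p(h,j)$ be the probability that a Poisson process of intensity $e^q\,dq$ has a point below $-h$ or has fewer than $j$ points below $h$. Outside this event, either $|\xi(u)|\le h$ or $R(u)\ge j$. Hence
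\[
\int_0^K\E I(u)\,du\le\frac{8s(1+C_K+K)}{f'(h)}+\frac{C_K}j+Kp(h,j).
\]
Letting $s\to0$, then $h\to\infty$, and then $j\to\infty$ shows that the left side tends to zero with $s$. By \eqref{eq:wass}, for $K\ge1$,
\[
\E\|\Xi_{s,\alpha}\|_2^2\le\int_{K-1}^K\E I(u)\,du+4e^{-\alpha(K-1)}.
\]
Since $K$ is arbitrary, $\E\|\Xi_{s,\alpha}\|_2^2\to0$ as $s\to0$. In particular, the largest entry tends to $0$ in probability.
\end{proof}

\section{Discussion and Future Research}

On a large complete graph with equal initial payoffs and partial disposal, the game organizes itself in three stages. Garbage condenses at times of order $\log n$, its final owner is determined at a time of order $n$, and the full ranking freezes near time $n\log n$. The constants in Theorems~\ref{thm:freeze} and~\ref{thm:last} have a common origin. By \eqref{eq:Ak}, a long line of agents on one side of a pair multiplies the chance of a late tie within that pair by $9/8$. The lowest pair has one such line, and a typical pair has two.

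The complete graph is essential to the proofs, since it makes the drift of an agent an increasing function of its payoff. Other graphs can behave quite differently. On the path with three vertices, a central agent who has won the first $k$ contests leads both neighbors by at least $ka$. It therefore wins forever with positive probability, and both ends keep their garbage. In particular, the concentration statement in \cite[Theorem~5]{li}, which we have not used, needs a hypothesis stronger than connectivity.

Several questions remain. We have characterized $D$ and $\Xi_{s,\alpha}$ as limits but have no closed formula for either law. Our estimates keep $a\beta$ fixed, and it is natural to ask how fast $a\beta$ may tend to zero before the freezing time changes. One may likewise let $\alpha\to1$ with $n$, to connect the time scale $\log n$ with the bounded time scale of complete disposal. Finally, it would be interesting to know which dense graphs share the limit law of Theorem~\ref{thm:freeze}.

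\begin{thebibliography}{99}

\bibitem{landau} H. G. Landau. On dominance relations and the structure of animal societies: II. Some effects of possible social factors. \emph{Bull. Math. Biophys.}, 13:245--262, 1951.

\bibitem{jager} E. J\"ager and L. A. Segel. On the distribution of dominance in populations of social organisms. \emph{SIAM J. Appl. Math.}, 52:1442--1468, 1992.

\bibitem{bonabeau} E. Bonabeau, G. Theraulaz, and J.-L. Deneubourg. Phase diagram of a model of self-organizing hierarchies. \emph{Physica A}, 217:373--392, 1995.

\bibitem{kura} K. Kura, M. Broom, and A. Kandler. Modelling dominance hierarchies under winner and loser effects. \emph{Bull. Math. Biol.}, 77:927--952, 2015.

\bibitem{li} H.-L. Li. Payoff polarization and garbage concentration in a stochastic garbage disposal game. arXiv:2610.27842.

\bibitem{li2} H.-L. Li. Social influence polarization and garbage stabilization in a stochastic competition model. arXiv:2612.48548.

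\bibitem{kingman} J. F. C. Kingman. The coalescent. \emph{Stochastic Process. Appl.}, 13:235--248, 1982.

\bibitem{pal} S. Pal and J. Pitman. One-dimensional Brownian particle systems with rank-dependent drifts. \emph{Ann. Appl. Probab.}, 18:2179--2207, 2008.

\bibitem{ledoussal} P. Le Doussal. Ranked diffusion, delta Bose gas and Burgers equation. arXiv:2108.09515.

\bibitem{lieb} E. H. Lieb and W. Liniger. Exact analysis of an interacting Bose gas. I. The general solution and the ground state. \emph{Phys. Rev.}, 130:1605--1616, 1963.

\bibitem{flack} A. Flack, P. Le Doussal, S. N. Majumdar, and G. Schehr. Out of equilibrium dynamics of repulsive ranked diffusions: the expanding crystal. arXiv:2301.08552.

\bibitem{comtet} A. Comtet, F. Cornu, and G. Schehr. Last-passage time for linear diffusions and application to the emptying time of a box. arXiv:2006.06758.

\bibitem{brown} B. M. Brown and S. I. Resnick. Extreme values of independent stochastic processes. \emph{J. Appl. Probab.}, 14:732--739, 1977.

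\bibitem{tanaka} H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.}, 9:163--177, 1979.

\bibitem{ethier} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{harrison} J. M. Harrison and M. I. Reiman. Reflected Brownian motion on an orthant. \emph{Ann. Probab.}, 9:302--308, 1981.

\bibitem{ledoux} M. Ledoux. Isoperimetry and Gaussian analysis. In \emph{Lectures on Probability Theory and Statistics}, Lecture Notes in Math. 1648, pages 165--294. Springer, 1996.

\bibitem{sarantsev} A. Sarantsev. Comparison techniques for competing Brownian particles. \emph{J. Theoret. Probab.}, 32:545--585, 2019.

\end{thebibliography}

\end{document}
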